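# The number of latent states needed to approximate the partitions of tilted random probability measures by Gibbs laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how far the latent variable representation of normalized tilted completely random measures (Lau (*Bernoulli* **19** (2013) 2590–2626)) can be compressed. We count the product or Gibbs partition laws needed to approximate the partition of $n$ observations within a fixed total variation error. Order $\sqrt n$ values of the usual latent variable always suffice. For small errors, some Lévy measures with an atom require this order even when arbitrary Gibbs laws may be mixed. For Lévy densities that are smooth power laws of index $\alpha\in(0,1)$ near zero, the least number of product laws has order $\sqrt{\psi(n)}$, where $\psi$ is the Laplace exponent, and the usual variable attains it. If the local index differs from $\alpha$ by a term asymptotic to a nonzero multiple of $s^\zeta$, the least number of Gibbs laws has order $n^{\alpha/2-\zeta}$, $\sqrt{\log n}$ or $1$, according as $\zeta$ is below, at or above $\alpha/2$. Without smoothness the usual variable can be far from optimal. For each $\beta<1/2$ we construct a Lévy density for which, at small errors, it needs more than $n^\beta$ values while a bounded number of other product laws suffices.

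## 1. Introduction

Normalized completely random measures (Regazzini *et al.* [13]) owe much of their tractability to a latent variable $U_n$. Given $U_n$, the probability of a partition of $n$ observations is proportional to a product over its blocks (James [7]; James *et al.* [8]). Lau [10] develops this representation for exponentially and polynomially tilted laws, observes that the partition is conditionally Gibbs, and builds augmented urn schemes on it. The samplers of Favaro and Teh [3] use the same variable.

It is known when no latent variable is needed. Gnedin and Pitman [4] classify the infinite exchangeable Gibbs partitions. Cerquetti [2] and Lijoi *et al.* [11] show that, among homogeneous normalized completely random measures, only the generalized gamma family produces one. These are the closest earlier results that we know of. They concern a single Gibbs law and exact equality, so they leave open whether a few well chosen latent states could replace $U_n$ with little error.

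We study that question. The competing latent variable is arbitrary, and its conditional laws may depend on $n$ and need not come from any Lévy measure. For power law priors that are smooth near zero, no such variable improves the order of the number of product laws used by a discretization of $U_n$. For the two priors simulated in [10], this order is $n^{1/4}$. For Gibbs laws, the answer depends on the second term of the Lévy density and has a phase transition. We also construct oscillating Lévy densities for which another latent variable improves on $U_n$ by nearly the largest possible power of $n$.

The counting problem is related to common information (Wyner [15]) and resolvability (Han and Verdú [5]). It differs from finite representations of the random measure, as in Mena *et al.* [12], where the components are atoms. Here a component is an entire partition law.

Section 2 defines the quantities to be estimated and Section 3 states the results. Section 4 applies them to the two families treated in [10], and Section 5 concludes. All proofs are in the Appendix.

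## 2. Construction of the finite latent representations

Take a completely random measure with intensity $\eta(dx)\rho_x(ds)$, where $\eta$ is a non-atomic probability measure. Tilt its law by the function $e^{-\gamma t}t^{-q}$ of its total mass, with $\gamma,q\ge0$, and put
$$\rho(ds)=e^{-\gamma s}\int\rho_x(ds)\,\eta(dx),\qquad \psi(u)=\int(1-e^{-us})\rho(ds).$$
The jumps $J=(J_i)$, with sum $T$, then have density $T^{-q}/Z$ with respect to the Poisson process of intensity $\rho$. Throughout we assume
$$\rho(\mathbb R^+)=\infty,\qquad \int\min(1,s)\rho(ds)<\infty,\qquad Z<\infty. \tag{2.1}$$

Draw $n$ observations with probabilities $J_i/T$, and let $M_m$ be the number of blocks of size $m$ in their partition. We identify an exchangeable partition with its count vector $M=(M_m)_{m\geq1}$, which preserves total variation distances. Write $P_n$ for the law of $M$, and set $S(M)=\sum mM_m$ and $K(M)=\sum M_m$.

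For a summable sequence $w\ge0$, let $\mathsf P[w]$ be the law of independent Poisson counts with means $w_m$.

**Definition 2.1.** A *Gibbs law* is a probability on $\{S=n\}$ proportional to
$$V_{K(M)}\prod_m \frac{w_m^{M_m}}{M_m!}$$
for some non-negative sequences $V$ and $w$. It is a *product law* (Hartigan [6]) if $V$ can be taken constant, that is, if it equals $\mathsf P[w](\,\cdot\mid S=n)$. No consistency in $n$ is required.

Let $G_a$ denote a gamma variable of shape $a$ and unit rate. The latent variable of [10] is $U_n=G_{n+q}/T$, with $G_{n+q}$ independent of $(J,M)$. The sequence $Y_n=\log(U_n/n)$ is therefore tight. Put
$$\pi_m(x)=\frac{e^{-x}x^m}{m!},\qquad a_m(u)=\int\pi_m(us)\rho(ds),\qquad\text{so that}\quad \sum_{m\ge1}a_m(u)=\psi(u).$$
Written in terms of counts, Proposition 3.2 of [10] gives the joint density of $(M,Y_n)$ as
$$\phi_n(M,y)=c_ne^{qy}\,\mathsf P[a(ne^y)](M)\,\mathbb I\{S(M)=n\},\qquad c_n=\frac{n!\,n^q}{Z\,\Gamma(n+q)}\sim\frac nZ. \tag{2.2}$$
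See also Zhou *et al.* [17] for this Poisson form. In particular, the law of $M$ given $U_n=u$ is the product law
$$Q_{n,u}=\mathsf P[a(u)](\,\cdot\mid S=n).$$

We write $\|\cdot\|$ for the total mass norm of a signed measure and $d_{TV}(P,Q)=\frac12\|P-Q\|$.

**Definition 2.2.** For $0<\varepsilon<1$, let $N_n^{\rm Gibbs}(\varepsilon)$ be the least $r$ such that some mixture $Q$ of $r$ Gibbs laws satisfies $d_{TV}(P_n,Q)\le\varepsilon$. Define $N_n^{\rm prod}(\varepsilon)$ in the same way with product laws, and $N_n^{U}(\varepsilon)$ with the laws $Q_{n,u}$, $u>0$. The mixing weights are arbitrary in each case.

Clearly
$$N_n^{\rm Gibbs}(\varepsilon)\le N_n^{\rm prod}(\varepsilon)\le N_n^U(\varepsilon).$$
All orders below refer to $n\to\infty$, with constants that may depend on $\rho$, $q$ and $\varepsilon$.

## 3. The number of latent states for the polynomially and exponentially tilted law

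### 3.1. The whole class

Our lower bounds for general mixtures use the following condition, which says that small jumps are more frequent than in any gamma process:
$$\rho(ds)\ge k(s)\,\frac{ds}s\quad\text{for some } k\geq 0 \text{ with } k(s)\to\infty\text{ as }s\downarrow0. \tag{3.1}$$

**Theorem 3.1.** *Assume (2.1).*

1. *For every $\varepsilon\in(0,1)$, $N_n^U(\varepsilon)=O(\sqrt n)$.*
2. *Suppose that $\rho(ds)=k(s)\,ds/s$ and that $\int_0^1(\sqrt{k(s)}-\sqrt\theta)^2\,ds/s<\infty$ for some $\theta>0$. Then $N_n^U(\varepsilon)=O(1)$ for every $\varepsilon\in(0,1)$.*
3. *Suppose that $\rho$ satisfies (3.1) and has an atom. Then, for all sufficiently small $\varepsilon>0$,*
$$N_n^{\rm Gibbs}(\varepsilon)\asymp N_n^{\rm prod}(\varepsilon)\asymp N_n^U(\varepsilon)\asymp\sqrt n .$$

**Proof.** See Appendices A.1 and A.3. $\square$

Statement 3 applies, for example, to a stable Lévy measure plus a point mass. Hence no change of latent variable improves the order $\sqrt n$ over the class, even if the weights $V$ are free.

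### 3.2. Power law intensities

**Theorem 3.2.** *Assume (2.1). Suppose that $\rho(ds)=k(s)\,ds/s$, that $k$ is positive and continuously differentiable on some interval $(0,s_0]$, and that*
$$\ell(s):=-\frac{sk'(s)}{k(s)}\longrightarrow\alpha\in(0,1)\qquad(s\downarrow0).$$
*Then the following hold for every $\varepsilon\in(0,1)$.*

1. *$N_n^{\rm prod}(\varepsilon)\asymp N_n^U(\varepsilon)\asymp\sqrt{\psi(n)}$.*
2. *If $\ell(s)-\alpha\sim c_*s^\zeta$ with $c_*\ne0$ and $0<\zeta<\alpha/2$, then $N_n^{\rm Gibbs}(\varepsilon)\asymp n^{\alpha/2-\zeta}$.*
3. *If $\ell(s)-\alpha\sim c_*s^{\alpha/2}$ with $c_*\ne0$, then $N_n^{\rm Gibbs}(\varepsilon)\asymp\sqrt{\log n}$.*
4. *If $\ell(s)-\alpha=O(s^\zeta)$ with $\zeta>\alpha/2$, then $N_n^{\rm Gibbs}(\varepsilon)=O(1)$.*

**Proof.** See Appendix A.4. $\square$

No smoothness is needed away from zero. Since the lower bounds hold for every $\varepsilon<1$, mixtures whose size has smaller order than stated are asymptotically singular to $P_n$.

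**Remark 3.1.** The lower bounds compare two disjoint random groups of blocks. Under $P_n$, each group yields an accurate estimate of $Y_n$, so the two estimates nearly agree. Under a single component, the groups are independent given their total sizes, so they can agree with appreciable probability only near a few values. This argument is in the spirit of the rectangle method of communication complexity (Yao [16]).

### 3.3. An intensity for which the usual variable is far from optimal

**Theorem 3.3.** *Let $0<\beta<1/2$ and $q=\gamma=0$. There are constants $\theta,\kappa,\varepsilon_0>0$ and a trigonometric polynomial $\omega>-1$, of period one and mean zero, such that*
$$\rho(ds)=\theta s^{-1}e^{-s}\bigl(1+\omega(s^{-\kappa})\,\mathbb I\{s\le1\}\bigr)\,ds \tag{3.2}$$
*has the following properties.*

1. *$N_n^{\rm prod}(\varepsilon)=O(1)$ for every $\varepsilon\in(0,1)$.*
2. *$N_n^U(\varepsilon)>n^\beta$ for every $\varepsilon\le\varepsilon_0$ and all large $n$.*

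**Proof.** See Appendix A.5. $\square$

By statement 1 of Theorem 3.1, no such example exists for $\beta>1/2$.

**Remark 3.2.** Given $U_n$, the block sizes reveal the oscillations in (3.2). Averaging over the total mass hides the fine oscillations, and leaves weights with a square integrable density relative to those of a Dirichlet process. The mechanism is the second moment argument for multiplicative chaos (Kahane [9]). Shamov [14] describes its Gaussian version, in which singular shifts average to an absolutely continuous law.

## 4. The tilted generalized gamma and generalized Dirichlet processes

In this section, $q$ and $\gamma$ are any values for which (2.1) holds.

### 4.1. Generalized gamma process

The intensity in Section 4.1 of [10], with rate function $b(x)\geq0$, gives
$$k(s)=\frac{\theta s^{-\alpha}e^{-\gamma s}}{\Gamma(1-\alpha)}\int e^{-bs}\,d\eta,\qquad \ell(s)=\alpha+\gamma s+\frac{\int bs\,e^{-bs}\,d\eta}{\int e^{-bs}\,d\eta}.$$
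Let $0<\alpha<1$. Dominated convergence gives $\ell(s)\to\alpha$. Thus, for every rate function,
$$N_n^{\rm prod}(\varepsilon)\asymp N_n^U(\varepsilon)\asymp n^{\alpha/2}.$$

*Poisson–Dirichlet and normalized generalized gamma processes.* Here $b$ is constant and $P_n$ is itself a Gibbs law. Its approximation by product laws still takes order $n^{\alpha/2}$ components. Both simulations in [10] use $\alpha=1/2$.

*Non-homogeneous processes.* Suppose that $\eta\{b>z\}\sim Cz^{-\zeta}$ as $z\to\infty$, with $C>0$ and $0<\zeta<1$. An example is $\eta$ uniform on $(0,1)$ and $b(x)=x^{-1/\zeta}$. The Abelian and monotone density theorems give
$$\ell(s)-\alpha\sim C\zeta\,\Gamma(1-\zeta)s^\zeta .$$
All three Gibbs regimes of Theorem 3.2 therefore occur in this family, as does every growth exponent in $(0,1/2)$.

### 4.2. Generalized Dirichlet process

For the intensity in Section 4.2 of [10],
$$k(s)=\theta e^{-(1+\gamma)s}\,\frac{1-e^{-cs}}{1-e^{-s}}=c\theta+O(s).$$
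Statement 2 of Theorem 3.1 applies for every $c>0$. At any fixed accuracy, a bounded number of values of $U_n$ suffices as $n$ grows.

## 5. Conclusion and further research

Measured by the order of the number of product laws, the augmentation by $U_n$ is optimal under the hypotheses of Theorem 3.2. It is not optimal over the whole tilted class, where the loss can exceed any fixed power of $n$ below $\sqrt n$.

These results concern the prior law of the partition at a fixed error. We have not determined the dependence on $\varepsilon$, or the corresponding numbers for the posterior partition in a mixture model. Finding the order for an arbitrary Lévy measure also remains open.

## Appendix

Constants $c,C>0$ may change from line to line and never depend on $n$. We use two elementary facts.

First, if a non-negative combination of $r$ laws is within $\varepsilon<1$ of $P_n$ in the norm $\|\cdot\|$, then its normalization is within $\varepsilon$ in $d_{TV}$.

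Second, Poisson processes with intensity densities $g$ and $g'$ have Hellinger affinity $\exp(-\frac12\|\sqrt g-\sqrt{g'}\|_2^2)$. Their laws therefore satisfy
$$\|\mathsf P[g]-\mathsf P[g']\|\le2\,\|\sqrt g-\sqrt{g'}\|_2 . \tag{A.1}$$

### A.1. Proof of Theorem 3.1, statements 1 and 2

Put
$$\Omega_n(\delta)=\sup_{|v|\le\delta}\int\|\phi_n(\cdot,y+v)-\phi_n(\cdot,y)\|\,dy .$$
Choose $L$ with $\mathbb P(|Y_n|>L)\le\varepsilon/2$ for all $n$, and cover $[-L,L]$ by $\lceil2L/\delta\rceil$ disjoint intervals $I_i$ of length $\delta$. In each interval choose $y_i$ at which $\int_{I_i}\|\phi_n(\cdot,y)-\phi_n(\cdot,y_i)\|\,dy$ is at most its average over $y_i\in I_i$. Then
$$\Bigl\|P_n-\delta\sum_i\phi_n(\cdot,y_i)\Bigr\|\le\frac\varepsilon2+2\Omega_n(\delta).$$
Each $\phi_n(\cdot,y_i)$ is a multiple of some $Q_{n,u}$. It remains to make $\Omega_n(\delta)\le\varepsilon/4$.

For statement 1, write $Y_n=\log G_{n+q}-\log(nT)$. The first term is independent of $(M,T)$, and its density $g$ satisfies
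$$\int|g'|=E|G_{n+q}-(n+q)|\le\sqrt{n+q}.$$
Thus $\Omega_n(\delta)\le\delta\sqrt{n+q}$, and $\delta=\varepsilon/(4\sqrt{n+q})$ suffices.

For statement 2, replacing $J$ by $e^{-v}J$ shifts $Y_n$ by $v$ and leaves $M$ unchanged. It is enough to show that the law of $e^{-v}J$ tends in norm to that of $J$ as $v\to0$, since then $\sup_n\Omega_n(\delta)\to0$ as $\delta\to0$.

By hypothesis, $\sqrt k-\sqrt\theta\,\mathbb I_{(0,1)}\in L^2(ds/s)$. Continuity of translations gives $\|\sqrt{k(e^v\cdot)}-\sqrt k\|_2\to0$, so the untilted laws converge by (A.1). The tilted laws have densities $e^{-qv}T^{-q}/Z$ and $T^{-q}/Z$ with respect to the untilted ones. They therefore converge in norm on $\{T>t\}$ for every $t>0$. As both are probability measures, they converge in norm. $\square$

### A.2. Two lemmas

In this subsection assume (3.1), fix $L>0$, and write $u=ne^y$ for $|y|\le L$. Constants may depend on $L$. Put $\hat a(u)=a(u)/\psi(u)$.

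**Lemma A.1.** *For every $t>0$ there is a constant $B$ such that, for large $n$ and all $|y|\le L$, the bound $\sup_x\mathbb P(S=x)\le B/n$ holds in both of the following cases:*

1. *$S=S(M)$, where $M\sim\mathsf P[t'a(u)]$ and $t'\ge t$;*
2. *$S$ is a sum of a fixed number, at least $t\psi(u)$, of independent variables with law $\hat a(u)$.*

**Proof.** In both cases $|Ee^{izS}|\le e^{-tD(z)}$, where
$$D(z)=\min_\xi\sum_ma_m(u)\bigl(1-\cos(mz-\xi)\bigr).$$
In the second case this holds because the characteristic function of one summand has modulus $1-D(z)/\psi(u)$.

Choose $s_1$ with $k\ge4/t$ on $(0,s_1]$. For $m\le m_1:=us_1/2$, Markov's inequality gives
$$a_m(u)\ge\frac4{tm}\,\mathbb P(G_m\le us_1)\ge\frac2{tm}.$$
Let $0<|z|\le\pi$. Sums of $\cos(mz-\xi)$ over intervals are bounded by $\pi/|z|$. By Abel summation, the sum of $\cos(mz-\xi)/m$ over $1/|z|\le m\le m_1$ is bounded by an absolute constant. Hence $tD(z)\ge2\log(m_1|z|)-C$, and
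$$|Ee^{izS}|\le\min\{1,C(m_1|z|)^{-2}\}.$$
Fourier inversion gives $\mathbb P(S=x)\le C/m_1$. $\square$

We now define two schemes that extract count vectors $M',M''$ from a partition. Each comes with reference laws $R_y$.

*Scheme P.* Give each block one of three colours, independently and uniformly. Let $M',M''$ be the count vectors of the first two colours. Put $R_y=\mathsf P[a(u)/3]$. This scheme never fails.

*Scheme G.* Let $j_n=\lfloor\psi(ne^{-L})/4\rfloor$. The scheme fails if $K<3j_n$. Otherwise order the blocks uniformly at random, and let $M',M''$ count the first $j_n$ and the next $j_n$ blocks. Let $R_y$ be the law of the count vector of $j_n$ independent draws from $\hat a(u)$. Since $\psi$ is increasing, concave and unbounded, $c\le j_n/\psi(u)\le1/4$ for large $n$.

Let $E_n$ be the event that $|Y_n|\le L$ and the scheme does not fail. We record three facts.

**(F1)** Apply Scheme P to any product law, or Scheme G to any Gibbs law. Given that there is no failure, and given $(S(M'),S(M''))$, the vectors $M'$ and $M''$ are independent.

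In Scheme P, the three colours are independent $\mathsf P[w/3]$ vectors conditioned on their total size. In Scheme G, an ordered list $(m_1,\dots,m_l)$ with sum $n$ has probability proportional to $(V_l/l!)\prod_i w_{m_i}$. Summing over $l\ge3j_n$ and over the unused entries leaves $\prod_{i\le2j_n}w_{m_i}$ times a function of $S(M')+S(M'')$.

**(F2)** Under (2.2), the density of $(Y_n,M',M'')$ on $E_n$ is at most $CR_y(M')R_y(M'')$. Moreover, $\sup_xR_y(S=x)\le B/n$.

Under $\mathsf P[a(u)]$ and given $K$, the randomly ordered sizes are independent with law $\hat a(u)$. In either scheme, the density is thus $c_ne^{qy}R_y(M')R_y(M'')$ times the probability that there is no failure and the unused blocks have a prescribed total size. Lemma A.1 bounds this probability by $B/n$, and also gives the second assertion.

**(F3)** We have $\mathbb P\bigl(|Y_n|\le L,\ |K-\psi(U_n)|>\psi(U_n)/4\bigr)\to0$. In particular, $\mathbb P(|Y_n|\le L)-\mathbb P(E_n)\to0$.

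Indeed, (2.2) and the Poisson tail bound give the estimate $Cne^{-c\psi(n)}$, while (3.1) implies $\psi(n)/\log n\to\infty$.

**Lemma A.2.** *Let $N_n$ denote $N_n^{\rm prod}$ for Scheme P and $N_n^{\rm Gibbs}$ for Scheme G.*

1. *Let $\hat y=\hat y_n$ be real functions of a count vector, let $\delta_n>0$, and put*
$$p=\liminf_n\mathbb P\bigl(E_n,\ |\hat y(M')-Y_n|\le\delta_n,\ |\hat y(M'')-Y_n|\le\delta_n\bigr).$$
*If $\varepsilon<p$, then $N_n(\varepsilon)\ge c/\delta_n$ for large $n$.*
2. *Suppose that for every $L$ there are statistics $H_n$ whose means $\mu_n(y)$ under $R_y$ are continuously differentiable and satisfy, for large $n$,*
$$\inf_{|y|\le L}|\mu_n'(y)|\ge c_L\lambda_n\sup_{|y|\le L}\bigl(\operatorname{Var}_{R_y}H_n\bigr)^{1/2}>0 .$$
*Then, for every $\varepsilon<1$, $N_n(\varepsilon)\ge c\lambda_n$ for large $n$.*

**Proof.** For statement 1, put $\tau=(p-\varepsilon)/3$ and $\delta=\delta_n$. Let $Q$ be a mixture of admissible laws $Q_1,\dots,Q_r$ with $d_{TV}(P_n,Q)\le\varepsilon$. Applying the scheme to both laws cannot increase their distance.

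Fix $i$ and a value $x$ of $(S(M'),S(M''))$ that has positive probability under $Q_i$. Call a real number $z$ heavy if
$$Q_i\bigl(|\hat y(M'')-z|\le2\delta\mid \text{no failure},\,x\bigr)>\tau .$$
Any set of heavy points at mutual distances above $4\delta$ has fewer than $1/\tau$ elements. So the heavy points are covered by at most $1/\tau$ closed intervals of length $8\delta$. Let $\mathcal H_x$ be the union of these intervals over $i$.

Let $D$ be the event that there is no failure, $|\hat y(M')-\hat y(M'')|\le2\delta$, and $\hat y(M')\notin\mathcal H_x$ for the observed value $x$. By (F1), $Q_i(D)\le\tau$ for every $i$, so $Q(D)\le\tau$.

If the event defining $p$ occurs and $D$ does not, then $Y_n$ lies within $\delta$ of $\mathcal H_x$. This neighbourhood has length at most $10r\delta/\tau$. There are at most $(n+1)^2$ values of $x$, so (F2) bounds the probability of this outcome by
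$$C(n+1)^2(B/n)^2\,\frac{10r\delta}{\tau}\le \frac{C'r\delta}\tau .$$
For large $n$ we obtain $\varepsilon\ge p-2\tau-C'r\delta/\tau$, that is, $r\ge\tau^2/(C'\delta)$.

For statement 2, let $\hat y\in[-L,L]$ minimize $|\mu_n(\hat y)-H_n|$. Then
$$|\hat y-y|\le\frac{2|H_n-\mu_n(y)|}{\inf|\mu_n'|}.$$
Take $\delta_n=A/\lambda_n$. Chebyshev's inequality, (F2) and (F3) give
$$p\ge\liminf_n\mathbb P(|Y_n|\le L)-C_L/A^2 .$$
Choose $L$ and then $A$ so that $p>\varepsilon$, and apply statement 1. $\square$

### A.3. Proof of Theorem 3.1, statement 3

Let $s_*$ be an atom of $\rho$. Let $F$ be the event that two jumps equal $s_*$ and all others are at most $s_*/2$. It has positive probability under the Poisson law, hence under the tilted law. Choose $L$ with $\liminf_n\mathbb P(F,|Y_n|\le L)>0$.

On $F$, the blocks of these two jumps are the two largest with probability tending to one. Their sizes are $ns_*/T+O_P(\sqrt n)$, and $U_n=n/T+O_P(\sqrt n)$. Thus each of the two sizes $m$ satisfies
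$$\log\frac m{ns_*}=Y_n+O_P(n^{-1/2}).$$

Apply Scheme G. Conditionally on $(J,U_n)$ and the partition, on $E_n$ the two blocks fall one in each group with probability at least $(j_n/K)^2$. By (F3), this is bounded below outside an event of vanishing probability.

Let $\hat y$ be the logarithm of the ratio of the largest block size in a group to $ns_*$, and let $\delta_n=A/\sqrt n$. For large $A$, Lemma A.2(1) applies with $p>0$. It gives $N_n^{\rm Gibbs}(\varepsilon)\ge c\sqrt n$ for $\varepsilon<p$. Statement 1 of the theorem supplies the upper bound. $\square$

### A.4. Proof of Theorem 3.2

The function $k$ is regularly varying at zero with index $-\alpha$, so (3.1) holds. In statements 2–4, $(\ell(s)-\alpha)/s$ is integrable at zero, so $k(s)\sim k_0s^{-\alpha}$ for some $k_0>0$. Let $\lambda_n$ be the order claimed in the statement under consideration.

*Upper bounds.* Put $\sigma=0$ in statement 1 and $\sigma=\alpha$ in the others. Choose $L$ as in A.1. Divide $[-L,L]$ into $\lceil2L/\delta\rceil$ intervals of length at most $\delta\le1$, with left endpoints $y_i$. For $y=y_i+v$ in the $i$th interval and $u=ne^y$, replace $a=a(u)$ in (2.2) by
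$$\tilde a=e^{\sigma v}a(ne^{y_i}).$$
The integral of the modified density over this interval is a multiple of one Gibbs law with $w=a(ne^{y_i})$, because $\mathsf P[\tilde a](M)/\mathsf P[w](M)$ depends on $M$ only through $K(M)$. When $\sigma=0$, it is a multiple of $Q_{n,ne^{y_i}}$.

Convolution of count vectors gives
$$\mathsf P[a]-\mathsf P[\tilde a]=\bigl(\mathsf P[a/2]-\mathsf P[\tilde a/2]\bigr)*\bigl(\mathsf P[a/2]+\mathsf P[\tilde a/2]\bigr).$$
By Lemma A.1 and (A.1), the restriction of this measure to $\{S=n\}$ has norm at most $C\sqrt\Delta/n$, where $\Delta=\sum_m(\sqrt{a_m}-\sqrt{\tilde a_m})^2$. Since $c_n\sim n/Z$, the total approximation error is at most $\varepsilon/2+C_L\sup_y\sqrt\Delta$.

Now $\tilde a_m=\int\pi_m(us)e^{\sigma v}k(se^v)\,ds/s$. The reverse triangle inequality in $L^2(\pi_m(us)\,ds/s)$, squared and summed over $m$, gives
$$\Delta\le\int(1-e^{-us})\Bigl(\sqrt{k(s)}-\sqrt{e^{\sigma v}k(se^v)}\Bigr)^2\frac{ds}s .$$
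The part $s>s_0/e$ tends to zero with $\delta$, uniformly in $n$, by continuity of translations in $L^2$. For $s\le s_0/e$,
$$e^{\sigma v}k(se^v)=k(s)\exp\Bigl(-\int_0^v(\ell(se^z)-\sigma)\,dz\Bigr).$$
This part is therefore at most $C\delta^2\psi(u)$ in statement 1, and at most
$$C\delta^2\int_0^{s_0}(1-e^{-us})s^{2\zeta-\alpha-1}\,ds$$
in the others, with $\zeta=\alpha/2$ in statement 3. In each case it is at most $C_L\delta^2\lambda_n^2$. Taking $\delta=\delta_0/\lambda_n$ with $\delta_0$ small proves all four upper bounds.

*Lower bound in statement 1.* Use Scheme P and $H_n=K$. Under $R_y$, this statistic is Poisson with mean $\psi(u)/3$. The derivative of its mean is $u\psi'(u)/3\sim\alpha\psi(u)/3$, by regular variation and the monotone density theorem. Lemma A.2(2) applies with $\lambda_n=\sqrt{\psi(n)}$.

*Lower bounds in statements 2 and 3.* Put $\alpha'=\alpha-\zeta\in(0,\alpha)$, and let a dot denote $d/dy$. Since $u\,\partial_u\pi_m(us)=s\,\partial_s\pi_m(us)$, integration by parts on $(0,s_0)$ gives
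$$\dot a_m-\alpha a_m=\int_0^{s_0}\pi_m(us)(\ell-\alpha)k\,\frac{ds}s+O(e^{-cn}),$$
uniformly in $1\le m\le\sqrt n$ and $|y|\le L$. Similarly,
$$\dot\psi-\alpha\psi=\int_0^{s_0}(1-e^{-us})(\ell-\alpha)k\,\frac{ds}s+O(1).$$
Values of $s$ bounded away from zero contribute only errors of these sizes. Hence, with the same uniformity,
$$a_m\sim k_0u^\alpha\frac{\Gamma(m-\alpha)}{m!},\qquad \dot a_m-\alpha a_m\sim c_*k_0u^{\alpha'}\frac{\Gamma(m-\alpha')}{m!},$$
$$\psi\sim k_0u^\alpha\frac{\Gamma(1-\alpha)}\alpha,\qquad \dot\psi-\alpha\psi\sim c_*k_0u^{\alpha'}\frac{\Gamma(1-\alpha')}{\alpha'} .$$
It follows that
$$\frac{d}{dy}\log\hat a_m=c_*u^{-\zeta}\left[\frac{\Gamma(m-\alpha')}{\Gamma(m-\alpha)}(1+o(1))-\frac{\alpha\,\Gamma(1-\alpha')}{\alpha'\,\Gamma(1-\alpha)}(1+o(1))\right]. \tag{A.2}$$
Use Scheme G, for which $j_n\asymp n^\alpha$ and $j_n\hat a_m\asymp m^{-1}(n/m)^\alpha$ in this range of $m$.

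If $\zeta<\alpha/2$, take $H_n=M_1$. Its variance is at most $j_n$. For $m=1$ the bracket in (A.2) has a nonzero limit, so $|\mu_n'|\asymp j_nn^{-\zeta}$. Lemma A.2(2) applies with $\lambda_n=n^{\alpha/2-\zeta}$.

If $\zeta=\alpha/2$, take
$$H_n=\sum_{n^{1/4}\le m\le n^{1/2}}(m/n)^\zeta M_m .$$
In this range, (A.2) is asymptotic to $c_*(m/u)^\zeta$. Thus $|\mu_n'|$ has the order of
$$\sum_{n^{1/4}\le m\le n^{1/2}}j_n\hat a_m(m/n)^{\alpha}\asymp\log n,$$
and the same sum bounds the variance. Lemma A.2(2) applies with $\lambda_n=\sqrt{\log n}$. $\square$

### A.5. Proof of Theorem 3.3

*Step 1: the parameters.* For a function $\omega\ge-1$ of period one and mean zero, put
$$\mathcal K=\int_0^1(1+\omega)\log(1+\omega),\qquad \mathcal V=\int_0^1\omega^2 .$$
The step function equal to $-1$ on $[0,t)$ and to $t/(1-t)$ on $[t,1)$ has $\mathcal K=-\log(1-t)$ and $\mathcal V=t/(1-t)$. So $\mathcal K>2\beta\mathcal V$ when $t$ is small. Its Fejér means have mean zero, exceed $-1$ everywhere, and converge boundedly almost everywhere. Let $\omega$ be one of them for which $\mathcal K>2\beta\mathcal V$.

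Take a large integer $\theta\ge2$ and put $\kappa=\theta\mathcal V+1$. Then
$$\theta\mathcal V<\kappa,\qquad \frac{\theta\mathcal K}{2\kappa+1}>\beta,\qquad \theta\min(1+\omega)\ge1. \tag{A.3}$$
Write $\rho_0(ds)=\theta s^{-1}e^{-s}ds$ and $f(s)=\omega(s^{-\kappa})\mathbb I\{s\le1\}$, so that $\rho=(1+f)\rho_0$. Let $P_n^0$ be the partition law for $\rho_0$, which is the Ewens law with parameter $\theta$.

*Step 2: proof of statement 1.* For $\tau>0$, put $f_\tau=f\,\mathbb I_{(\tau,\infty)}$ and $\rho_\tau=(1+f_\tau)\rho_0$. Expectations in this step refer to $\rho_0$. The Poisson law with intensity $\rho_\tau$ has density
$$D_\tau(J)=\exp\Bigl(-\int f_\tau\,d\rho_0\Bigr)\prod_i\bigl(1+f_\tau(J_i)\bigr).$$
The corresponding density of the ranked weights $W=J/T$ is $F_\tau(W)=E[D_\tau(J)\mid W]$. We show that $F_\tau$ converges in $L^2$ as $\tau\to0$.

Under $\rho_0$, the total $T$ is Gamma$(\theta)$ and independent of $W$. Hence
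$$E[F_\tau F_{\tau'}]=E[D_\tau(GW)D_{\tau'}(G'W)],$$
where $G,G'$ are independent Gamma$(\theta)$ variables, independent of $W$. The ratio $G/(G+G')$ is Beta$(\theta,\theta)$ and independent of $G+G'$. The density of $G+G'$ is proportional to $t^\theta$ times that of $T$. So $E[F_\tau F_{\tau'}]$ is a fixed multiple of the Beta$(\theta,\theta)$ average over $b$ of
$$E\bigl[T^\theta D_\tau(bJ)D_{\tau'}(b'J)\bigr]=e^{A(b)}E^*[T^\theta],\qquad b'=1-b .$$
Here $E^*$ refers to the Poisson intensity $\rho^*(ds)=(1+f_\tau(bs))(1+f_{\tau'}(b's))\rho_0(ds)$, and
$$A(b)=\int\bigl[f_\tau(bs)+f_{\tau'}(b's)-f_\tau(s)-f_{\tau'}(s)\bigr]\rho_0(ds)+\int f_\tau(bs)f_{\tau'}(b's)\rho_0(ds).$$
The moment $E^*[T^\theta]$ is a polynomial in the cumulants $\int s^j\rho^*(ds)$, $1\le j\le\theta$. It is therefore uniformly bounded and converges as $\tau,\tau'\to0$.

For $x\ne0$ and any bounded interval $I\subset[1,\infty)$, integration by parts gives
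$$\Bigl|\int_Ie^{2\pi ixz}\,\frac{dz}z\Bigr|\le\log^+\frac1{|x|}+1, \tag{A.4}$$
and the improper integral at infinity converges. The factor $e^{-s}$ in $\rho_0$ is an average of indicators of intervals, so it preserves both properties. Write $\omega(z)=\sum_{j\ne0}\omega_je^{2\pi ijz}$. Substituting the argument of $\omega$ as the variable $z$ shows that each of the four linear terms in $A(b)$ converges, and is bounded uniformly in $b,\tau,\tau'$.

For the product term, assume $b\ge1/2$ by symmetry. Put $z=(bs)^{-\kappa}$ and $\lambda=(b/b')^\kappa$. By (A.4), applied to the expansion of $\omega(z)\omega(\lambda z)$, this term is at most
$$C+\frac\theta\kappa\sum_{j,l}|\omega_j||\omega_l|\log^+\frac1{|\lambda-j/l|}.$$
It converges whenever $\lambda$ is outside the finite set $\mathcal R$ of ratios $j/l$ that occur. For each ratio, the coefficients $|\omega_j||\omega_l|$ sum to at most $\mathcal V$, by the Cauchy–Schwarz inequality. Thus
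$$e^{A(b)}\le C\max\bigl\{1,\operatorname{dist}(\lambda,\mathcal R)^{-\theta\mathcal V/\kappa}\bigr\}.$$
This bound is integrable in $b$, because $\theta\mathcal V<\kappa$ and $d\lambda/db>0$. By dominated convergence, $E[F_\tau F_{\tau'}]$ has a finite limit as $\tau,\tau'\to0$. Hence $F_\tau$ converges in $L^2$ to some $F$.

The Poisson processes with intensities $\rho_\tau$ and $\rho$ can be coupled to agree above $\tau$, and their remaining jumps have expected sum $O(\tau)$. For fixed $n$, the partition law $P_n^\tau$ for $\rho_\tau$ therefore tends to $P_n$. It follows that $P_n(D)=E[F(W)\,\mathbb P(M\in D\mid W)]$ for every event $D$. Consequently
$$\sup_n\|P_n^\tau-P_n\|\le\|F_\tau-F\|_2\to0,\qquad P_n(D)\le\|F\|_2\,P_n^0(D)^{1/2}. \tag{A.5}$$
Fix $\tau$ so that the supremum is at most $\varepsilon$. Theorem 3.1(2) applies to $\rho_\tau$, and gives mixtures of boundedly many product laws within $\varepsilon/2$ of $P_n^\tau$ in $d_{TV}$. This proves statement 1.

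*Step 3: the laws $Q_{n,u}$.* Direct integration gives
$$a_m(u)=\frac\theta m\Bigl(\frac u{1+u}\Bigr)^m(1+e_m),\qquad e_m=Ef\Bigl(\frac{G_m}{1+u}\Bigr).$$
The geometric factor cancels on $\{S=n\}$. Hence $Q_{n,u}=\mathsf P[w](\,\cdot\mid S=n)$, where $w_m=\theta(1+e_m)/m$ for $m\le n$ and $w_m=0$ otherwise. By (A.3), $1\le mw_m\le C_0$ for $m\le n$, uniformly in $u$. The law $P_n^0$ is the case $e_m=0$. These are conditioned Poisson vectors of the kind studied by Arratia *et al.* [1].

Split the Poisson counts as $M^{(1)}+M^{(2)}$, with means $1/m$ and $w_m-1/m$ for $m\le n$. Since $\exp(\sum_{m\ge1}z^m/m)=1/(1-z)$,
$$\mathbb P\bigl(S(M^{(1)})=x\bigr)=\exp\Bigl(-\sum_{m\le n}\frac1m\Bigr),\qquad 0\le x\le n .$$
So under $Q_{n,u}$, the vector $M^{(2)}$ has its Poisson law conditioned on $S(M^{(2)})\le n$. Given $M^{(2)}$, the vector $M^{(1)}$ is the cycle type of a uniform permutation of $n-S(M^{(2)})$ points.

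Also, $\mathbb P(S(M^{(2)})\le n)\ge c$ before conditioning. Indeed, with probability bounded below there is no block larger than $n/(2C_0)$, and the smaller blocks have expected total size at most $n/2$. Therefore
$$\mathsf P[w](S=n)\ge c/n . \tag{A.6}$$

By (A.3), we may choose $\chi$, $\sigma$ and $\beta'$ with $0<2\sigma<\chi<1$ and
$$\kappa(\chi+\sigma)<\frac{1-\chi}2,\qquad \beta<\beta'<\min\{1,\theta\mathcal K(\chi-2\sigma)\}.$$
Call $u$ *central* if $n^{1-\sigma}\le u\le n^{1+\sigma}$.

*Step 4: central values.* Let $I=\{m:n^{1-\chi}\le m\le n^{1-2\sigma}\}$ and $z_m=((1+u)/m)^\kappa$. Uniformly for central $u$ and $m\in I$, we have $z_m\to\infty$ and $z_m=o(\sqrt m)$. Since $G_m/m=1+O_P(m^{-1/2})$ and $\omega$ is bounded and Lipschitz, $e_m=\omega(z_m)+o(1)$ uniformly. Define
$$\Lambda_u=\sum_{m\in I}\Bigl[M_m\log(1+e_m)-\frac{\theta e_m}m\Bigr],\qquad \mathcal D_u=\{\Lambda_u\ge\beta'\log n\}.$$
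Under $\mathsf P[w]$, the variance of $\Lambda_u$ is $O(\log n)$, and its mean is
$$\sum_{m\in I}\frac\theta m\bigl[(1+e_m)\log(1+e_m)-e_m\bigr]=\bigl(\theta\mathcal K(\chi-2\sigma)+o(1)\bigr)\log n .$$
To obtain the last equality, use $z_{m+1}-z_m=o(1)$ to replace the sum by an integral. Then substitute $z=z_m$ and average the periodic integrand against $dz/z$.

Thus $\mathsf P[w](\mathcal D_u^c)\to0$ uniformly over central $u$. Under independent Poisson counts with means $\theta/m$ we have $Ee^{\Lambda_u}=1$, so $\mathcal D_u$ has probability at most $n^{-\beta'}$.

We transfer both estimates to the conditioned laws. For either sequence of means, write $S=S_I+S_{I^c}$ according to block size. The compound Poisson recursion gives
$$x\,\mathbb P(S_{I^c}=x)=\sum_{m\notin I}mw_m\,\mathbb P(S_{I^c}=x-m)\le C_0 .$$
Moreover, $S_I$ is at most $n^{1-2\sigma}$ times a Poisson variable of mean $O(\log n)$, so $\mathbb P(S_I>n/2)=O(n^{-3})$. With (A.6), every event $D$ determined by $(M_m)_{m\in I}$ satisfies
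$$\mathsf P[w](D\mid S=n)\le C\,\mathsf P[w](D)+O(n^{-2}).$$
Hence, uniformly over central $u$,
$$Q_{n,u}(\mathcal D_u)\to1,\qquad P_n^0(\mathcal D_u)\le Cn^{-\beta'}. \tag{A.7}$$

*Step 5: other values.* Put $\Phi(s)=\int_0^sf$. Integration by parts gives $\Phi(s)=O(s^{1+\kappa})$ at zero, so $|\Phi(s)|\le C\min(s^2,1)$. The densities of $G_1,\dots,G_j$ at $x$ sum to $\mathbb P(G_j>x)$. For $j\le n$ and non-central $u$, it follows that
$$\Bigl|\sum_{m\le j}e_m\Bigr|=(1+u)\Bigl|E\,\Phi\Bigl(\frac{G_j}{1+u}\Bigr)\Bigr|\le C\min\Bigl(\frac{n^2}{1+u},\,1+u\Bigr)=O(n^{1-\sigma}).$$

Take any sequence of non-central values. Before conditioning, the block sizes of $M^{(2)}$, divided by $n$, then converge to a Poisson process of intensity $(\theta-1)\,dx/x$ on $(0,1]$. Points below $t$ have expected sum at most $C_0t$, so the ranked sizes converge in law in $\ell^1$. The limiting sum has a continuous law and is below one with positive probability. The convergence therefore survives the conditioning in Step 3.

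The normalized ranked cycle lengths of a uniform permutation also converge, to the Poisson–Dirichlet law with parameter one [1]. So the ranked frequencies under $Q_{n,u}$ have the same limit as when $e_m=0$. In particular, the restriction of $Q_{n,u}$ to the first four observations tends to $P_4^0$. Since the sequence was arbitrary, this convergence is uniform over non-central $u$.

On the other hand, $d_0:=d_{TV}(P_4,P_4^0)>0$. To see this, let $p(n_1,\dots,n_l)$ be the probability of a specified partition with these block sizes. By (2.2) with $q=0$,
$$p(1,1,1,1)-2\theta\,p(2,1,1)+\theta^2p(2,2)=\frac16\int_0^\infty u^3e^{-\psi(u)}\bigl(\psi'(u)^2+\theta\psi''(u)\bigr)^2du .$$
This vanishes exactly when $(1/\psi')'=1/\theta$. That equation holds for $\rho_0$ and forces a gamma intensity, so it fails for (3.2).

*Step 6: proof of statement 2.* Let $Q$ be a mixture of at most $n^\beta$ laws $Q_{n,u}$, and let $t$ be the total weight of its central values. Let $\mathcal D$ be the union of the corresponding events $\mathcal D_u$.

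By (A.7), $Q(\mathcal D)\ge t-o(1)$ and $P_n^0(\mathcal D)\le Cn^{\beta-\beta'}\to0$. Then (A.5) gives $P_n(\mathcal D)\to0$, so
$$d_{TV}(P_n,Q)\ge t-o(1).$$
Restricting to four observations and using Step 5 gives
$$d_{TV}(P_n,Q)\ge d_0-t-o(1).$$
Both error terms are uniform over such mixtures. Hence $d_{TV}(P_n,Q)\ge d_0/2-o(1)$, and statement 2 holds with $\varepsilon_0=d_0/3$. $\square$

## References

[1] Arratia, R., Barbour, A.D. and Tavaré, S. (2003). *Logarithmic Combinatorial Structures: A Probabilistic Approach*. Zürich: European Mathematical Society.

[2] Cerquetti, A. (2008). On a Gibbs characterization of normalized generalized Gamma processes. *Statist. Probab. Lett.* **78**. arXiv:0707.3408.

[3] Favaro, S. and Teh, Y.W. (2013). MCMC for normalized random measure mixture models. *Statist. Sci.* **28** 335–359.

[4] Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.* **138** 5674–5685.

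[5] Han, T.S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39** 752–772.

[6] Hartigan, J.A. (1990). Partition models. *Comm. Statist. Theory Methods* **19** 2745–2756.

[7] James, L.F. (2002). Poisson process partition calculus with applications to exchangeable models and Bayesian nonparametrics. arXiv:math/0205093.

[8] James, L.F., Lijoi, A. and Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Stat.* **36** 76–97.

[9] Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* **9** 105–150.

[10] Lau, J.W. (2013). A conjugate class of random probability measures based on tilting and with its posterior analysis. *Bernoulli* **19** 2590–2626.

[11] Lijoi, A., Prünster, I. and Walker, S.G. (2008). Investigating nonparametric priors with Gibbs structure. *Statist. Sinica* **18** 1653–1668.

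[12] Mena, R.H., Merkatas, C., Nicoleris, T. and Rodríguez, C.E. Exact two-stage finite-mixture representations for species sampling processes. arXiv:2512.24414.

[13] Regazzini, E., Lijoi, A. and Prünster, I. (2003). Distributional results for means of normalized random measures with independent increments. *Ann. Statist.* **31** 560–585.

[14] Shamov, A. (2016). On Gaussian multiplicative chaos. *J. Funct. Anal.* **270** 3224–3261.

[15] Wyner, A.D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21** 163–179.

[16] Yao, A.C. (1983). Lower bounds by probabilistic arguments. In *24th Annual Symposium on Foundations of Computer Science* 420–428. IEEE.

[17] Zhou, M., Favaro, S. and Walker, S.G. (2017). Frequency of frequencies distributions and size-dependent exchangeable random partitions. *J. Amer. Statist. Assoc.* **112** 1623–1635.
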